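# What the Sources Share with Each Other: Minimax Transport of Soft Interventions by Kriging

Claude

*Autonomous unpublished manuscript*

## Abstract

Transportability theory defines a discrepancy between any two domains, but its complete algorithms consult only the discrepancies between a source and the target. We ask what the others are worth. Each mechanism is given its own tolerance for each pair of domains, and each study its own sample size. For every causal diagram and almost every soft intervention, we determine the minimax error of transporting a conditional effect, up to factors independent of all tolerances and sample sizes. The error is the prediction error of an explicit Gaussian process on the domains, and it is attained by kriging each C-factor. Discrepancies among the sources add nothing to exact transportability beyond transitivity. They can, however, reduce an error of order $\varepsilon$ to order $\varepsilon^r$, and the largest exponent attainable with $z$ sources is $\lfloor\log_2(z+1)\rfloor$. When mechanisms are close only on average, the exponent is governed by fractional independence numbers of the confounding structure and need not be an integer.

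## 1 Introduction

A new policy must often be evaluated with data from other populations. Transportability theory says when this can be done exactly [2, 3]. Correa and Bareinboim [1] treated soft interventions with the algorithm $\sigma$-TR, which splits an effect into C-factors and copies each from a domain that shares its mechanisms with the target. Their Definition 1 provides a set $\Delta^{k,l}$ of possibly different mechanisms for *every* pair of domains. Their algorithm reads only the sets $\Delta^{*,k}$ that involve the target.

To see what this leaves out, let a marker $R$ guide a treatment $X$ with outcome $Y$. The diagram is $R\to X\to Y$, with a latent cause of $R$ and $Y$. A hospital $\pi^*$ wants to evaluate a rule $\sigma(x\mid r)$, and three other hospitals have randomized $X$:

1. $\pi^1$ has the target's assay (the mechanism of $R$) but different aftercare (the mechanism of $Y$);
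2. $\pi^2$ has the target's aftercare but a different assay;
3. $\pi^3$ has the assay of $\pi^2$ and the aftercare of $\pi^1$.

The effect of $do(x)$ can be copied from $\pi^2$, but the effect of $\sigma$ is in general not transportable. If the two versions of each mechanism differ by at most $\varepsilon$, any one hospital gives an error of order $\varepsilon$. Yet

$$P^*(y;\sigma)=\sum_{r,x}\sigma(x\mid r)\,\big[P^1+P^2-P^3\big](r,y\mid do(x))+O(\varepsilon^2),\tag{1}$$

because the remainder is an average of the product of the two differences. The gain comes from $\pi^3$, which shares nothing with the target. Our goal is to find all such gains, and to prove that no estimator can do better.

Completeness results for exact identification [1, 3, 4, 5] give a yes-or-no answer. Partial transportability [6] admits pairwise invariances, but they are exact, and the bounds come from optimizing over models. Felekis et al. [7] allow shifts of bounded size and certify intervals for a source and a target. To our knowledge, no earlier work gives matching upper and lower bounds for general diagrams with pairwise tolerances.

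The cancellation in (1) is familiar from difference-in-differences [8], factorial extrapolation [9] and sparse grids [10]. In those settings a restriction on interactions is assumed, whereas here it follows from the causal model. We also draw on the classical links between Gaussian processes, optimal recovery and minimax estimation [11, 12]. Our contributions are these:

1. **Minimax characterization.** We determine the error of transport up to constants, uniformly over all tolerances, all $L^p$ notions of closeness and all sample sizes.
2. **Algorithm.** We attain this error by kriging C-factors.
3. **Lower-bound construction.** We perturb one C-factor by a prescribed amount in each domain, leaving exactly unchanged every study that does not identify it.
4. **Graphical characterization.** We compute the exponent of the error, bound what the sources' mutual discrepancies can contribute, and determine the cost of a policy's adaptivity.

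**Preliminaries.** The observed variables $\mathbf V=\{V_1,\dots,V_n\}$ have fixed finite state spaces with at least two values. We identify variables with their indices when convenient. The diagram $\mathcal G$ is a DAG on $\mathbf V$ and finitely many independent latent roots, whose state spaces are arbitrary. We write $Ch(U)$ for the children of a latent $U$. Variables with a common latent parent are joined by a bidirected edge. A set is *c-connected* if the bidirected edges among its members connect it. The *C-components* of a set are its maximal c-connected subsets.

There is a set $\Pi$ of $m$ domains, including the target $*$. They share $\mathcal G$ and the law of the latents. In domain $k$, the variable $V_i$ has kernel $\kappa_i^k(v_i\mid \mathbf{pa}_i,\mathbf u_i)$, with private noise integrated out. The *C-factor* of $\mathbf B\subseteq\mathbf V$ is $Q^k[\mathbf B]=\mathbb E_{\mathbf U}\prod_{i\in\mathbf B}\kappa_i^k$.

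A soft intervention, or policy, $\sigma_{\mathbf Z}$ replaces the kernel of each $Z\in\mathbf Z$ by a known rule with observed inputs. The resulting graph $\mathcal G_{\sigma_{\mathbf Z}}$ must be acyclic. The input sets form the *scope* of the policy. We have

$$P^k(\mathbf v;\sigma_{\mathbf Z})=Q^k[\mathbf V\setminus\mathbf Z]\prod_{Z\in\mathbf Z}\sigma(z\mid\mathbf{pa}'_z).\tag{2}$$

All proofs are in the appendices.

## 2 Transport under Pairwise Tolerances

We first give the discrepancies a size.

**Definition 1** (Tolerances). Let $p\in[1,\infty]$. For each $V_i$, let $d_i:\Pi^2\to[0,1]$ be symmetric and zero on the diagonal. A family of models, one per domain, is *admissible* if for all $i,k,l$,

$$\Big\|\max_{v_i,\mathbf{pa}_i}|\kappa_i^k-\kappa_i^l|\,\Big\|_{L^p(\mathbf U)}\le d_i(k,l).$$

The choice $d_i(k,l)=1[V_i\in\Delta^{k,l}]$ gives the usual qualitative assumptions. The case $p=\infty$ requires closeness in every latent stratum. The case $p=1$ holds when the structural functions differ for at most a fraction $d_i(k,l)$ of the units.

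The input is a finite list of independent *studies*. Study $j$ supplies $N_j\in\{1,2,\dots,\infty\}$ independent draws from $P^{k_j}(\mathbf V;\sigma_{\mathbf Z_j})$, where $N_j=\infty$ means that the distribution is known. Observational studies have $\mathbf Z_j=\emptyset$, and studies in the target are allowed. Identification needs positivity [4], so we assume that the rules used in the studies have full support.

**Definition 2** (Transport risk). Fix $\gamma>0$ and disjoint sets $\mathbf Y,\mathbf W\subseteq\mathbf V$. The risk of a policy $\sigma_{\mathbf X}$ is

$$\mathcal R(\sigma_{\mathbf X})=\inf_{\hat P}\ \sup\ \mathbb E\sum_{\mathbf y,\mathbf w}P^*(\mathbf w;\sigma_{\mathbf X})\,\big|\hat P(\mathbf y\mid\mathbf w)-P^*(\mathbf y\mid\mathbf w;\sigma_{\mathbf X})\big|.$$

The infimum is over all estimators. The supremum is over admissible families in which every study gives every $\mathbf v$ probability at least $\gamma$.

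We decompose the query as in [1, Thm. 2]. Let $\mathcal D$ be the subgraph of $\mathcal G_{\sigma_{\mathbf X}}$ on $\mathbf Y\cup\mathbf W$ and its observed and latent ancestors, with the edges out of $\mathbf W$ deleted. Let $\mathbf A$ be the observed vertices in those connected components of $\mathcal D$ that meet $\mathbf Y$. Call the C-components of $\mathbf A\setminus\mathbf X$ *relevant*. Marginalizing (2) gives

$$P^*(\mathbf y,\mathbf w;\sigma_{\mathbf X})=g(\mathbf w)\,q(\mathbf y,\mathbf w),\qquad q=\sum_{\mathbf a\setminus(\mathbf y\cup\mathbf w)}\ \prod_{\mathbf C\text{ relevant}}Q^*[\mathbf C]\prod_{X\in\mathbf X\cap\mathbf A}\sigma(x\mid\mathbf{pa}'_x),\tag{3}$$

where $g$ collects the other connected components.

**Definition 3** (Revealing study). Let $\mathbf C$ be c-connected. A *hedge* for $\mathbf C$ is a c-connected set $\mathbf F\supsetneq\mathbf C$ in which every member of $\mathbf F\setminus\mathbf C$ has a $\mathcal G$-child in $\mathbf F$. Put $\chi(\mathbf B)=1$ if $\mathbf B$ contains $\mathbf C$ but no hedge for it, and $\chi(\mathbf B)=0$ otherwise. Study $j$ *reveals* $\mathbf C$ if $\chi(\mathbf V\setminus\mathbf Z_j)=1$. Let $J(\mathbf C)$ be the set of such studies.

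A revealing study determines $Q^{k_j}[\mathbf C]$ through the IDENTIFY procedure (Appendix A).

Next we organize the tolerances. Let $\mathcal T_i$ be any minimum spanning tree of $\Pi$ under the weights $d_i$. For an edge $e$ of $\mathcal T_i$, write $\delta(e)$ for its weight. Let $\phi_e(k)=1$ if $e$ lies on the path from $*$ to $k$, and $\phi_e(k)=0$ otherwise. Add a blank symbol $\circ$ with $\delta(\circ)=1$ and $\phi_\circ\equiv1$.

**Definition 4** (Contrast). A *contrast* $\alpha$ on $\mathbf C$ assigns to each $i\in\mathbf C$ an element $\alpha_i$, which is $\circ$ or an edge of $\mathcal T_i$. Put $\phi_\alpha=\prod_i\phi_{\alpha_i}$ and, with $0^0=1$,

$$\omega(\alpha)=\min\Big\{\prod_{i\in\mathbf C}\delta(\alpha_i)^{\eta_i}\ :\ 0\le\eta_i\le1,\ \sum_{i\in Ch(U)\cap\mathbf C}\eta_i\le p\ \text{ for every latent }U\Big\}.\tag{4}$$

Let $\psi(k)$ be the vector with coordinates $\omega(\alpha)\phi_\alpha(k)$.

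**Definition 5** (Kriging error). With $1/\infty=0$, define $s(\mathbf C)\ge0$ by

$$s(\mathbf C)^2=\min_{\lambda\in\mathbb R^{J(\mathbf C)}}\ \Big\|\psi(*)-\sum_j\lambda_j\psi(k_j)\Big\|_2^2+\sum_j\frac{\lambda_j^2}{N_j}.\tag{5}$$

Let $s(\sigma_{\mathbf X})$ be the maximum of $s(\mathbf C)$ over relevant $\mathbf C$, or $0$ if there are none.

To interpret (5), take a centered Gaussian process on $\Pi$ with covariance $\langle\psi(k),\psi(l)\rangle$. Observe it once per revealing study, with noise variance $1/N_j$. Then $s(\mathbf C)^2$ is its posterior variance at the target.

**Theorem 1** (Minimax transport). *Fix the diagram, state spaces, domains, study regimes, query variables and policy scope. For all sufficiently small $\gamma>0$:*

*(a) every policy in the scope satisfies $\mathcal R(\sigma_{\mathbf X})\le c_1\,s(\sigma_{\mathbf X})$;*

*(b) Lebesgue-almost every policy in the scope satisfies $\mathcal R(\sigma_{\mathbf X})\ge c_2\,s(\sigma_{\mathbf X})$.*

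*The constants $c_1,c_2>0$ may depend on the fixed objects, on $\gamma$ and on the policy. The constants, the exceptional set of policies and the threshold for $\gamma$ do not depend on the tolerances, on $p$ or on the sample sizes.*

Some exception in (b) is necessary, since a rule may ignore its inputs. Below, $\asymp$ denotes equality up to constants of this kind.

## 3 A Minimax Algorithm for Soft Transport

The upper bound rests on an expansion of a C-factor across domains.

**Lemma 1.** *For every admissible family and every $\mathbf v$, there are numbers $a_\alpha\in[-1,1]$ such that $Q^k[\mathbf C](\mathbf v)=\sum_\alpha a_\alpha\,\omega(\alpha)\phi_\alpha(k)$ for all $k\in\Pi$.*

This suggests replacing the choice of one source in $\sigma$-TR by a signed combination of sources.

**Algorithm 1** ($\sigma$-KRIGE)

1. Compute the trees $\mathcal T_i$, the relevant components $\mathbf C$ and the sets $J(\mathbf C)$.
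2. For each relevant $\mathbf C$:
   - For $j\in J(\mathbf C)$, raise all empirical probabilities below $\gamma$ to $\gamma$, and apply IDENTIFY to obtain $\hat Q_j[\mathbf C]$.
   - Find a minimizer $\lambda$ of (5).
   - Let $\hat Q[\mathbf C]$ be $\sum_j\lambda_j\hat Q_j[\mathbf C]$, clipped to $[0,1]$.
3. Substitute into (3) to obtain $\hat q$. Normalize over $\mathbf y$, returning the uniform law if the sum is zero.

Suppose that no latent has more than $p$ children in $\mathbf C$. This holds for $p=\infty$, and for $p\ge2$ with pairwise confounders. Then $\omega(\alpha)=\prod_i\delta(\alpha_i)$, and the covariance factorizes:

$$\langle\psi(k),\psi(l)\rangle=\prod_{i\in\mathbf C}\Big(1+\sum_{e\in\mathcal T_i}\delta(e)^2\phi_e(k)\phi_e(l)\Big).$$

The weights then solve one linear system of size $|J(\mathbf C)|$, so the formula for the estimator is found with polynomially many arithmetic operations. For smaller $p$ one can list the $m^{|\mathbf C|}$ contrasts.

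The algorithm is linear in each factor, and it discards every study that fails to reveal that factor. The next lemma is the reason why neither restriction costs more than a constant. It is a converse to Lemma 1.

A *base model* is a single model with kernels $b_i\ge b_{\min}>0$. We denote its C-factors by $Q^0$. A *direction* on $\mathbf C$ is a list of functions $h_i(v_i\mid\mathbf{pa}_i,\mathbf u_i)$, $i\in\mathbf C$, with $|h_i|\le1$ and $\sum_{v_i}h_i=0$. For $\mathbf B\supseteq\mathbf C$ put

$$H[\mathbf B]=\mathbb E\prod_{i\in\mathbf C}h_i\prod_{i\in\mathbf B\setminus\mathbf C}b_i,$$

and put $H[\mathbf B]=0$ for other sets.

**Lemma 2** (Hidden perturbation). *Fix a c-connected set $\mathbf C$, a base model and a direction. There is $t_0>0$, independent of the tolerances and $p$, with the following property. For every $t\in[0,t_0]$ and every $f=\sum_\alpha a_\alpha\omega(\alpha)\phi_\alpha$ with $|a_\alpha|\le1$, some admissible family has kernels $\kappa_i^k\ge b_i/2$ and*

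$$Q^k[\mathbf B]=Q^0[\mathbf B]+t\,f(k)\,\chi(\mathbf B)\,H[\mathbf B]\qquad\text{for all }k\in\Pi,\ \mathbf B\subseteq\mathbf V.\tag{6}$$

The proof uses parity along bidirected trees, as in the hedge construction of [13], and product perturbations in the spirit of Evans [14]. An inclusion–exclusion over all hedges makes (6) exact for all sets at once.

It remains to make the perturbation visible in the query. Let $P^0(\cdot)$ and $H(\cdot)$ denote marginals of $Q^0[\mathbf V\setminus\mathbf X]\prod\sigma$ and $H[\mathbf V\setminus\mathbf X]\prod\sigma$.

**Lemma 3** (Sensitivity). *For each relevant $\mathbf C$, there are a base model, a direction on $\mathbf C$ and values $\mathbf y,\mathbf w$ such that, for almost every policy in the scope,*

$$\Xi:=H(\mathbf y,\mathbf w)P^0(\mathbf w)-P^0(\mathbf y,\mathbf w)H(\mathbf w)\ne0 .$$

## 4 Graphical Characterization

If nothing is assumed about how the sources relate to each other, one source per factor is enough.

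**Corollary 1.** *Suppose that $d_i(k,l)=1$ for all $i$ and all distinct sources $k,l$, and take each $\mathcal T_i$ to be the star at the target. Then*

$$s(\mathbf C)\asymp\min\Big\{1,\ \min_{j\in J(\mathbf C)}\Big(\max_{i\in\mathbf C}d_i(*,k_j)+N_j^{-1/2}\Big)\Big\}.$$

Any gain in rate must therefore come from the tolerances among the sources. In the next two results all $N_j$ are infinite, and $S=\{k_j:j\in J(\mathbf C)\}$.

**Corollary 2** (Limits of the gain). *Suppose that $S\neq\emptyset$. Let $\theta_k$ be the largest edge weight on the paths from $*$ to $k$ in the trees $\mathcal T_i$, $i\in\mathbf C$, with $\theta_*=0$. Put $\theta=\min_{k\in S}\theta_k$. Then, for constants $c,c'>0$,*

$$c\,\theta^{\lfloor\log_2(|S|+1)\rfloor}\le s(\mathbf C)\le c'\,\theta .$$

In particular, the error vanishes exactly when some revealing domain is tied to the target by chains of exact invariances, one for each variable of $\mathbf C$. After closing the invariances under transitivity, this is the criterion of $\sigma$-TR.

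Now let $d_i(k,l)=\varepsilon\,1[V_i\in\Delta^{k,l}]$ with $0<\varepsilon<1$. Two domains have the same *$i$-type* if a chain of pairs with $d_i=0$ joins them. A function on $\Pi$ is *$\mathbf T$-local* if it depends only on the $i$-types for $i\in\mathbf T$. Define

$$\nu_p(\mathbf T)=\max\Big\{\sum_{i\in\mathbf T}\eta_i\ :\ 0\le\eta_i\le1,\ \sum_{i\in Ch(U)\cap\mathbf T}\eta_i\le p\ \text{ for every latent }U\Big\}.$$

**Corollary 3** (Order of transport). *Let $r(\mathbf C)$ be the least $r$ such that some sum of $\mathbf T$-local functions, over sets $\mathbf T\subseteq\mathbf C$ with $\nu_p(\mathbf T)\le r$, vanishes on $S$ but not at $*$. Put $r(\mathbf C)=\infty$ if there is none. Then $s(\mathbf C)\asymp\varepsilon^{r(\mathbf C)}$.*

For example, let the domains be the points of $\{0,1\}^{\mathbf C}$, with coordinate $i$ giving the $i$-type. Suppose that every domain except the target reveals $\mathbf C$. The only separating functions are multiples of the target's indicator. This indicator is not a sum of functions that each omit a coordinate, because its alternating sum over the cube is nonzero. Hence $r(\mathbf C)=\nu_p(\mathbf C)$. For $p=\infty$ this equals $|\mathbf C|$, so the exponent in Corollary 2 is attained.

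With pairwise confounders, $\nu_1$ is the fractional independence number of the bidirected graph. The cube design then has the following errors.

| Bidirected graph on $\mathbf C$ | $p\ge2$ | $p=1$ |
|---|---|---|
| One edge, as in (1) | $\varepsilon^2$ | $\varepsilon$ |
| Path on three vertices | $\varepsilon^3$ | $\varepsilon^2$ |
| Triangle | $\varepsilon^3$ | $\varepsilon^{3/2}$ |
| Cycle of length $\ell$ | $\varepsilon^\ell$ | $\varepsilon^{\ell/2}$ |

Thus (1) has the optimal order. Its advantage disappears if we know only that each mechanism changes for a fraction $\varepsilon$ of the patients, since they may be the same patients.

Finally, a soft intervention can limit its error by adapting only occasionally. Let $\mathbf W=\emptyset$. Give each $X\in\mathbf X$ a default rule and a second rule with a larger input set. Let $\sigma^{\mathbf T}$ use the second rules exactly on $\mathbf T\subseteq\mathbf X$. Let $\sigma^\beta$ use them independently with probabilities $\beta_X$.

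**Corollary 4** (Cost of adaptivity). *For almost every choice of the rules, uniformly in $\beta$, the tolerances, $p$ and the sample sizes,*

$$\sup_{0\le\beta'\le\beta}\mathcal R(\sigma^{\beta'})\asymp\max_{\mathbf T\subseteq\mathbf X}\ s(\sigma^{\mathbf T})\prod_{X\in\mathbf T}\beta_X .$$

In the hospital example, take $p\ge2$ and unlimited data. A policy that consults the marker with probability at most $\beta$ can be evaluated to order $\beta\varepsilon^2$, and in general no better.

## 5 Conclusions

We determined the minimax error of transporting a soft intervention under arbitrary pairwise tolerances (Thm. 1) and gave an estimator that attains it (Alg. 1). Discrepancies among the sources leave exact transportability unchanged, apart from transitivity (Cor. 2). When exact transport fails, they determine the order of the error (Cor. 3).

The constants are not sharp, and those in our proofs deteriorate quickly with the size of the diagram. We have not treated studies with deterministic rules, or separate tolerances on the laws of the confounders.

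## Broader Impact

These results can help analysts decide which outside studies are worth obtaining. The tolerances concern latent strata and generally cannot be verified from data. The table shows that the choice of $p$ can change the order of a guarantee, so it should be reported with any estimate.

## A Background

**C-factors.** The factor $Q[\mathbf B]$ is the product of the factors of the C-components of $\mathbf B$. When it is positive, each of these is obtained from it by sums, products and quotients [15; 1, Lemma 1]. If $V_i\in\mathbf B$ has no child in $\mathbf B$, then $\sum_{v_i}Q[\mathbf B]=Q[\mathbf B\setminus\{V_i\}]$.

IDENTIFY starts from $\mathbf B=\mathbf V\setminus\mathbf Z_j$, whose factor is given by (2). It repeatedly removes childless vertices outside $\mathbf C$ and passes to the C-component containing $\mathbf C$. It can stop only at $\mathbf C$ or at a hedge. A revealing study therefore yields a subtraction-free formula for $Q^{k_j}[\mathbf C]$. Free arguments outside $\mathbf C$ and its parents are set to fixed reference values.

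**Finner's inequality** [16]. Let $f_i\ge0$ be functions of subsets of independent random variables. Let $\rho_i\ge0$ be weights such that, for each variable, the functions involving it have total weight at most one. Then $\mathbb E\prod f_i^{\rho_i}\le\prod(\mathbb Ef_i)^{\rho_i}$. See [17] for an earlier use in causal networks.

**d-Separation.** Two sets are d-separated by a third exactly when it separates them in the moral graph of the ancestors of all three [18]. For any DAG and finite state spaces with at least two values, some distribution factorizing over the DAG has only the conditional independences given by d-separation [19].

## B Proofs for Section 3

### B.1 Proof of Lemma 1

Fix $\mathbf v$ and put $D_{i,\circ}=\kappa_i^*$. For an edge $e=\{k,l\}$ of $\mathcal T_i$, with $l$ farther from the target, put $D_{i,e}=\kappa_i^l-\kappa_i^k$. Telescoping gives $\kappa_i^k=\sum_e\phi_e(k)D_{i,e}$, where the sum includes $\circ$. Hence

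$$Q^k[\mathbf C]=\sum_\alpha\phi_\alpha(k)\ \mathbb E\prod_{i\in\mathbf C}D_{i,\alpha_i}.$$

We have $|D_{i,e}|\le1$ and $\|D_{i,e}\|_p\le\delta(e)$. For $p<\infty$ and $\eta$ feasible in (4), Finner's inequality with weights $\eta_i/p$ gives

$$\mathbb E\prod_i|D_{i,\alpha_i}|\le\mathbb E\prod_i\big(|D_{i,\alpha_i}|^p\big)^{\eta_i/p}\le\prod_i\delta(\alpha_i)^{\eta_i}.$$

So the coefficient of $\phi_\alpha$ is at most $\omega(\alpha)$ in absolute value. For $p=\infty$ this bound is immediate. ∎

### B.2 Proof of Lemma 2

We enlarge the latents of the base model by fresh independent coordinates. The functions $b_i$ and $h_i$ read only the original coordinates.

*Step 1: inclusion–exclusion.* Let $\mathcal F$ consist of $\mathbf C$ and its hedges. This family is closed under unions. Expanding the product below therefore gives integers $\mu(\mathbf F)$, independent of $\mathbf B$, such that

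$$\chi(\mathbf B)=1[\mathbf C\subseteq\mathbf B]\prod_{\text{hedges }\mathbf F}\big(1-1[\mathbf F\subseteq\mathbf B]\big)=\sum_{\mathbf F\in\mathcal F}\mu(\mathbf F)\,1[\mathbf F\subseteq\mathbf B].\tag{7}$$

*Step 2: amplitudes.* For each $\alpha$ and $i\in\mathbf C$, we construct $\Lambda_{\alpha,i}\in[0,1]$ from fresh coordinates of the latent parents of $V_i$, so that

$$\|\Lambda_{\alpha,i}\|_p\le\delta(\alpha_i),\qquad\mathbb E\prod_{i\in\mathbf C}\Lambda_{\alpha,i}=\omega(\alpha).\tag{8}$$

If some $\delta(\alpha_i)=0$, then $\omega(\alpha)=0$ and we take all these amplitudes to be zero. If $p=\infty$, take $\Lambda_{\alpha,i}=\delta(\alpha_i)$.

Otherwise we use linear programming duality, as in the tightness proof of [20]. After taking logarithms in (4), it gives numbers $x_i,x_U\ge0$, indexed by $\mathbf C$ and its latent parents, with

$$x_i+\sum_{U\to V_i}x_U\ge-\log\delta(\alpha_i),\qquad\sum_ix_i+p\sum_Ux_U=-\log\omega(\alpha).$$

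Give $U$ a Bernoulli coordinate $I_U$ of mean $e^{-px_U}$. Then $\Lambda_{\alpha,i}=e^{-x_i}\prod_{U\to V_i}I_U$ satisfies (8).

*Step 3: gadgets.* A gadget is a triple $g=(\mathbf F,\bar{\mathbf v},\alpha)$. Here $\mathbf F\in\mathcal F$, $\alpha$ is a contrast, and $\bar{\mathbf v}$ assigns values to $\bigcup_{i\in\mathbf F}\mathbf{Pa}_i$. This union contains $\mathbf F\setminus\mathbf C$. For $i\in\mathbf F\setminus\mathbf C$, fix a value $\bar v_i'\ne\bar v_i$. For $i\in\mathbf F$, define

$$r_{g,i}=1[\mathbf{pa}_i\text{ agrees with }\bar{\mathbf v}]\cdot\begin{cases}h_i(v_i\mid\mathbf{pa}_i,\mathbf u_i),&i\in\mathbf C,\\ b_i(\bar v_i\mid\mathbf{pa}_i,\mathbf u_i)\,\big(1[v_i=\bar v_i]-1[v_i=\bar v_i']\big),&i\in\mathbf F\setminus\mathbf C.\end{cases}$$

Then $|r_{g,i}|\le1$ and $\sum_{v_i}r_{g,i}=0$. The product over $\mathbf F$ vanishes unless $\mathbf v$ agrees with $\bar{\mathbf v}$, in which case $v_i=\bar v_i$ on $\mathbf F\setminus\mathbf C$. Therefore

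$$\sum_{\bar{\mathbf v}}\prod_{i\in\mathbf F}r_{g,i}=\prod_{i\in\mathbf C}h_i\prod_{i\in\mathbf F\setminus\mathbf C}b_i.\tag{9}$$

For each gadget, choose a bidirected spanning tree of $\mathbf F$. For each tree edge, place a fresh fair sign in a latent parent of both endpoints. Let $\zeta_{g,i}$ be the product of the signs on the tree edges at $i$. A nonempty proper subset of $\mathbf F$ contains exactly one endpoint of some tree edge. So for $\mathbf T\subseteq\mathbf F$,

$$\mathbb E\prod_{i\in\mathbf T}\zeta_{g,i}=1\big[\mathbf T\in\{\emptyset,\mathbf F\}\big].\tag{10}$$

*Step 4: the kernels.* Let $\Gamma$ be the number of gadgets, which does not depend on the tolerances or $p$. Put

$$\tau=\frac{b_{\min}}{2\Gamma},\qquad t_0=\frac{\tau^n}{\max_{\mathbf F}|\mu(\mathbf F)|},\qquad c_g=t\,\mu(\mathbf F)\,a_\alpha\,\tau^{-|\mathbf F|}\in[-1,1].$$

Set $M_{g,i}^k=1$ for $i\in\mathbf F\setminus\mathbf C$, and $M_{g,i}^k=\phi_{\alpha_i}(k)\Lambda_{\alpha,i}$ for $i\in\mathbf C$. At one fixed vertex of $\mathbf C$, multiply $M^k_{g,i}$ by $c_g$ as well. Define

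$$\kappa_i^k=b_i+\tau\sum_{g:\ i\in\mathbf F}\zeta_{g,i}\,r_{g,i}\,M_{g,i}^k .$$

The added term sums to zero over $v_i$ and is at most $b_{\min}/2$ in absolute value. So $\kappa_i^k$ is a kernel and is at least $b_i/2$.

Kernels outside $\mathbf C$ do not depend on $k$. For $i\in\mathbf C$,

$$\max_{v_i,\mathbf{pa}_i}|\kappa_i^k-\kappa_i^l|\le\tau\sum_g|\phi_{\alpha_i}(k)-\phi_{\alpha_i}(l)|\,\Lambda_{\alpha,i}.$$

If $\phi_e(k)\ne\phi_e(l)$, then exchanging $e$ for $\{k,l\}$ gives another spanning tree, so $\delta(e)\le d_i(k,l)$. By (8), the right side has $L^p$ norm at most $\tau\Gamma d_i(k,l)\le d_i(k,l)$. The family is admissible.

*Step 5: expansion.* Expand $\prod_{i\in\mathbf B}\kappa_i^k$. In each term, every vertex selects its base kernel or one gadget. Average over the signs first. By (10), a term survives only if each selected gadget is selected by its whole set $\mathbf F$. All these sets contain $\mathbf C$, so at most one gadget is selected. Using (8),

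$$Q^k[\mathbf B]=Q^0[\mathbf B]+\sum_{g:\ \mathbf F\subseteq\mathbf B}\tau^{|\mathbf F|}c_g\,\omega(\alpha)\phi_\alpha(k)\ \mathbb E\prod_{i\in\mathbf F}r_{g,i}\prod_{i\in\mathbf B\setminus\mathbf F}b_i .$$

Sum over $\bar{\mathbf v}$ by (9), over $\alpha$ by the definition of $f$, and over $\mathbf F$ by (7). The result is (6). ∎

### B.3 Proof of Lemma 3

We use binary latents. Then $\Xi$ is a polynomial in the base kernels and the policy tables. It suffices to make it nonzero at one choice, with zeros allowed in the kernels. A small mixture with uniform kernels then makes the base positive and keeps $\Xi\ne0$. For that base, $\Xi$ is a nonzero polynomial on the product of policy simplices, so it is nonzero almost everywhere.

We specify base kernels and policy rules together, using only edges of $\mathcal D$. Unspecified kernels are uniform. Recall that members of $\mathbf W$ have no children in $\mathcal D$.

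Let $\mathbf K$ consist of $\mathbf C$ and its descendants in $\mathcal D$. Every vertex of $\mathbf K\setminus(\mathbf Y\cup\mathbf W)$ has a child in $\mathbf K$. Choosing one child for each such vertex partitions $\mathbf K$ into trees directed toward the vertices of $\mathbf K\cap(\mathbf Y\cup\mathbf W)$, which we call *terminals*.

Name two values of each variable $\pm1$. Let each vertex of $\mathbf K$ equal the product of the vertices that chose it, multiplied by a private fair sign $\epsilon_i$ if it belongs to $\mathbf C$. Each terminal is then the product of the signs in its tree.

The sign $\epsilon_i$ is a function of $V_i$ and its parents. Put $h_i=\epsilon_i/2$ when $V_i$ and its inputs take the values $\pm1$, and $h_i=0$ otherwise. This is a direction, and $h_i=b_i\epsilon_i$ whenever the inputs are $\pm1$. With $\epsilon=\prod_{i\in\mathbf C}\epsilon_i$, we obtain

$$\Xi=P^0(\mathbf w)^2\operatorname{Cov}\big(1[\mathbf Y=\mathbf y],\,\epsilon\mid\mathbf W=\mathbf w\big).$$

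*Case 1: $\mathbf K$ meets $\mathbf Y$.* Choose the children so that they include a shortest directed path from $\mathbf C$ to $\mathbf Y$. Some terminal in $\mathbf Y$ is then a fair sign. The terminals are independent of each other and of the variables outside $\mathbf K$. Take $\mathbf w$ equal to $+1$ on the terminals in $\mathbf W$. Given $\mathbf w$, the sign $\epsilon$ is the product of the terminals in $\mathbf Y$. It is thus a function of $\mathbf Y$ with variance one, so the covariance is nonzero for some $\mathbf y$.

*Case 2: $\mathbf K$ misses $\mathbf Y$.* Since $\mathbf C$ is relevant, some path in $\mathcal D$, ignoring orientations, joins $\mathbf Y$ to $\mathbf K$. Follow it until it first reaches an ancestor of $\mathbf K$. This vertex is outside $\mathbf K$, because $\mathbf K$ is closed under children. Continue along a directed path, and let $O\to O'$ be the edge at which it first enters $\mathbf K$. The vertex $O$ may be latent.

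Put $\mathbf W'=\mathbf W\setminus\mathbf K$. On the resulting path from $\mathbf Y$ to $O$, every vertex is an ancestor of $\mathbf Y\cup\mathbf W'\cup\{O\}$ in $\mathcal D-\mathbf K$. Indeed, the earlier vertices have directed paths to $\mathbf Y\cup\mathbf W$ that cannot meet $\mathbf K$, and the later ones are ancestors of $O$. Every vertex of $\mathbf W'$ on the path is a collider, so it can be bypassed in the moral graph.

Hence $O\in\mathbf Y$, or $O$ is d-connected to $\mathbf Y$ given $\mathbf W'$ in $\mathcal D-\mathbf K$. In either case, there are kernels on $\mathcal D-\mathbf K$, a $\pm1$-valued function $\xi$ of $O$ and values $\mathbf y,\mathbf w'$ with

$$\operatorname{Cov}(1[\mathbf Y=\mathbf y],\,\xi\mid\mathbf w')\ne0 .$$

Choose the children in $\mathbf K$ so that they include a directed path from $\mathbf C$ to $O'$. Give $O'$ the extra input factor $\xi$, and include it in $h_{O'}$ if $O'\in\mathbf C$. The tree containing $O'$ also contains a fair sign, so the terminals are jointly independent of all variables in $\mathcal D-\mathbf K$. They all lie in $\mathbf W$, and their product is $\epsilon\xi$.

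Extend $\mathbf w'$ by setting every terminal to $+1$. This event has positive probability, forces $\epsilon=\xi$, and leaves the conditional law of $(\mathbf Y,\xi)$ unchanged. So $\Xi\ne0$. ∎

## C Proof of Theorem 1

**Upper bound.** A subtraction-free formula is Lipschitz when its inputs lie in $[\gamma,1]$. Raising empirical probabilities to $\gamma$ does not increase their errors. Hence, for a constant $L$ and each entry,

$$\mathbb E\big|\hat Q_j[\mathbf C]-Q^{k_j}[\mathbf C]\big|\le LN_j^{-1/2}.$$

Clipping also does not increase the error. By Lemma 1 and Cauchy–Schwarz,

$$\mathbb E\big|\hat Q[\mathbf C]-Q^*[\mathbf C]\big|\le\Big\|\psi(*)-\sum_j\lambda_j\psi(k_j)\Big\|_1+L\sum_j\frac{|\lambda_j|}{\sqrt{N_j}}\le\Big(m^{|\mathbf C|/2}+L\sqrt{|J(\mathbf C)|}\Big)s(\mathbf C).$$

Both $q$ and $g$ in (3) are fixed finite sums of products of numbers in $[0,1]$. So $g$ is bounded and $\mathbb E\|\hat q-q\|_1=O(s(\sigma_{\mathbf X}))$.

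For nonzero nonnegative vectors $u,\hat u$, the triangle inequality gives

$$\|u\|_1\,\Big\|\frac{\hat u}{\|\hat u\|_1}-\frac{u}{\|u\|_1}\Big\|_1\le2\|\hat u-u\|_1 .$$

This remains true if a zero vector is normalized to the uniform law. Apply it to $q(\cdot,\mathbf w)$ and $\hat q(\cdot,\mathbf w)$, multiply by $g(\mathbf w)$ and sum over $\mathbf w$. This proves (a).

**Lower bound.** Fix the objects of Lemma 3 for every relevant component, and exclude the finitely many null sets of policies. Let $\mathbf C$ maximize $s=s(\mathbf C)$. We may assume that $s>0$.

Let $\lambda$ minimize (5), and put $u=\psi(*)-\sum_j\lambda_j\psi(k_j)$. Stationarity gives $\langle u,\psi(k_j)\rangle=\lambda_j/N_j$, and hence $\langle u,\psi(*)\rangle=s^2$. Define $f(k)=\langle u,\psi(k)\rangle/s$. Since $\|u\|_2\le s$, this function has the form required by Lemma 2. Moreover,

$$f(*)=s,\qquad\sum_{j\in J(\mathbf C):\,N_j<\infty}N_jf(k_j)^2\le1,\qquad f(k_j)=0\ \text{ if }j\in J(\mathbf C)\text{ and }N_j=\infty.\tag{11}$$

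Let $\mathcal M^0$ use the base model in every domain, and let $\mathcal M^1$ be the family from Lemma 2. Both are admissible. Their kernels are at least $b_{\min}/2$, so all study probabilities are at least a constant $\gamma_0>0$. We take $\gamma$ below this constant for every relevant component.

By (2), (6) and (11), the two families agree on every nonrevealing study and every infinite study. On any other study $j$, each probability differs by at most $t|f(k_j)|$. Let $D$ be the number of joint states of $\mathbf V$. Bounding Kullback–Leibler divergence by chi-square divergence, and using (11), the total divergence between the laws of the data is at most $t^2D/\gamma_0$. Fix a constant $t\in(0,t_0]$ that makes this at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Next, $\chi(\mathbf V\setminus\mathbf X)=1$. Indeed, a hedge avoiding $\mathbf X$ would consist of ancestors of $\mathbf C$ in $\mathcal G_{\sigma_{\mathbf X}}$. Being c-connected, it would lie in $\mathbf A\setminus\mathbf X$, contradicting the maximality of $\mathbf C$.

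The target law under $\mathcal M^1$ and $\sigma_{\mathbf X}$ is therefore $P^1=P^0+tsH$. It follows that

$$P^0(\mathbf w)P^1(\mathbf w)\,\big|P^1(\mathbf y\mid\mathbf w)-P^0(\mathbf y\mid\mathbf w)\big|=ts|\Xi| .$$

By the triangle inequality, the losses of any estimate under the two families sum to at least $ts|\Xi|$. The two laws of the data have overlap at least $1/2$, so the expected losses sum to at least $ts|\Xi|/2$. Thus $\mathcal R(\sigma_{\mathbf X})\ge t|\Xi|s/4$. Neither $t$ nor $\Xi$ depends on the tolerances, $p$ or the sample sizes. Taking the smallest of these constants over the relevant components proves (b). ∎

## D Proofs for Section 4

We use two consequences of (4). The weight $\omega(\alpha)$ is at most $\min_i\delta(\alpha_i)$, because each unit vector $\eta$ is feasible. It is at least $\prod_i\delta(\alpha_i)$.

**Proof of Corollary 1.** Taking $\lambda$ to be zero or a unit vector gives the upper bound. For the lower bound, put $\bar\lambda_k=\sum_{j:k_j=k}\lambda_j$. Keeping only contrasts with at most one edge gives

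$$s(\mathbf C)^2\ge\Big(1-\sum_k\bar\lambda_k\Big)^2+\sum_k\bar\lambda_k^2\max_{i\in\mathbf C}d_i(*,k)^2+\sum_j\frac{\lambda_j^2}{N_j}.$$

If $s(\mathbf C)\ge1/2$, we are done. Otherwise some $\bar\lambda_k\ge1/(2m)$, and some study $j$ in that domain has $\lambda_j\ge1/(2m|J(\mathbf C)|)$. The corresponding two terms give the claim. ∎

For the next two proofs we need one more observation. Suppose that $f=\sum_\alpha c_\alpha\phi_\alpha$ vanishes on $S$ and equals one at $*$, and that every contrast used has $\omega(\alpha)\ge\omega_0>0$. Then $f(*)-\sum_j\lambda_jf(k_j)=1$ for every $\lambda$, so Cauchy–Schwarz gives

$$s(\mathbf C)\ge\omega_0/\|c\|_2.\tag{12}$$

**Proof of Corollary 2.** Put weight one on a revealing study in a domain attaining $\theta$. Every nonzero coordinate of the residual is then at most $\theta$ in absolute value. This gives the upper bound.

Now let $\theta>0$ and $\ell=\lfloor\log_2(|S|+1)\rfloor$. For each $k\in S$, choose an edge $e_k$ of weight at least $\theta$ on one of its paths. The function $f=\prod_{k\in S}(1-\phi_{e_k})$ vanishes on $S$ and equals one at $*$. It is a linear combination of the products $\Phi_I=\prod_{k\in I}\phi_{e_k}$, $I\subseteq S$.

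If $|I|>\ell$, the $2^{|I|}$ functions $\Phi_{I'}$, $I'\subseteq I$, are linearly dependent on $S\cup\{*\}$. Choose a maximal $I_0$ occurring in a dependence, and multiply the dependence by $\Phi_{I\setminus I_0}$. Since the factors take values $0$ and $1$, this expresses $\Phi_I$ through products over proper subsets of $I$.

Repeating this step expresses $f$ on $S\cup\{*\}$ through products of at most $\ell$ factors. The coefficients are bounded in terms of $m$, since there are finitely many such systems of $0/1$ functions. Two edges of the same tree have indicators with nested or disjoint supports. So each product is zero or equals some $\phi_\alpha$ with $\omega(\alpha)\ge\theta^\ell$. Now apply (12). ∎

**Proof of Corollary 3.** The trees can be held fixed as $\varepsilon$ varies. Contracting the zero-weight edges of $\mathcal T_i$ gives a tree on the $i$-types. The constant function and the functions $\phi_e$ with $\delta(e)>0$ therefore form a basis for the functions of the $i$-type. Taking products over $\mathbf T$ spans the $\mathbf T$-local functions.

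A contrast that has positive-weight edges on $\mathbf T$ and blanks elsewhere has weight $\varepsilon^{\nu_p(\mathbf T)}$. A contrast containing a zero-weight edge has weight zero. Since $\nu_p$ is monotone, (12) gives $s(\mathbf C)\ge c\,\varepsilon^{r(\mathbf C)}$.

Conversely, consider the span of the positive-weight $\phi_\alpha$ with exponent below $r(\mathbf C)$. Every function in this span that vanishes on $S$ also vanishes at $*$. On this span, evaluation at $*$ is thus a linear combination of evaluations on $S$, with coefficients independent of $\varepsilon$. Use these coefficients in (5). Every remaining coordinate is $O(\varepsilon^{r(\mathbf C)})$, and all vanish if $r(\mathbf C)=\infty$. ∎

**Proof of Corollary 4.** By (2),

$$P^*(\mathbf y;\sigma^\beta)=\sum_{\mathbf T}\ \prod_{X\in\mathbf T}\beta_X\prod_{X\notin\mathbf T}(1-\beta_X)\ P^*(\mathbf y;\sigma^{\mathbf T}).$$

Mixing the estimators for the policies $\sigma^{\mathbf T}$ gives the upper bound.

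For the lower bound, fix $\mathbf T$ with $s(\sigma^{\mathbf T})>0$ and $\beta_X>0$ on $\mathbf T$. Take the two families and the value $\mathbf y$ that Appendix C supplies for $\sigma^{\mathbf T}$. For $\beta'$ supported on $\mathbf T$, let $E(\beta')$ be the difference between their values of $P^*(\mathbf y;\sigma^{\beta'})$. This function is affine in each coordinate, and $|E(1_{\mathbf T})|\ge c\,s(\sigma^{\mathbf T})$.

Extrapolating one coordinate at a time writes $E(1_{\mathbf T})$ as a combination of the values of $E$ at the corners of $\prod_{X\in\mathbf T}[0,\beta_X]$. Each coefficient is at most $\prod_{X\in\mathbf T}\beta_X^{-1}$ in absolute value. At some corner, therefore,

$$|E(\beta')|\ge 2^{-|\mathbf T|}\,c\,s(\sigma^{\mathbf T})\prod_{X\in\mathbf T}\beta_X .$$

The laws of the data do not depend on the target policy. The two-point argument of Appendix C thus gives $\mathcal R(\sigma^{\beta'})\ge|E(\beta')|/4$. ∎
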